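# The Last Mirror: Deep Narrow Networks Freeze at Linear Depth and Then Become Easier to Train

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a deep narrow network with absolute value activation on 1-D data is a Lasso problem whose library gains new reflections with every layer. We ask whether this growth ever ends on a fixed dataset, and whether training keeps getting harder. We characterize the infinite-depth library by two geometric conditions. It follows that on any $N$ real points the dictionary freezes by depth $4N-2$, and we show that depth $N-1$ can be necessary. Training to inverse-polynomial accuracy is NP-hard at depths between $N^c$ and $N-N^c$, for every fixed $0<c<1$. From depth $4N-2$ on, it takes time $N^{O(\log N)}$. This running time is optimal under the Exponential Time Hypothesis, even for equally spaced data.

## 1. Introduction

Convex reformulations make the global optima of neural networks accessible [3, 7]. For 1-D data, Zeger, Wang, Mishkin, Ergen, Candès and Pilanci [1] wrote training as a Lasso problem and followed its features as the depth grows. For narrow ReLU networks, the library of features freezes at depth 3. With absolute value activation, further layers keep adding reflections of reflections. The bound given in [1] for $N$ samples and depth $L$ is $O(N^{L-1}2^LL!)$ features, and the limiting library is left undescribed. Zeger and Pilanci [2] extended the equivalence to higher dimensions and showed that the order of the reflections grows linearly with depth.

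This raises two questions. On a fixed dataset, is there a last layer that helps? And does each layer make global optimization harder, as the dictionary bound suggests? We show that there is a last useful layer, and that past it the problem becomes easier.

We study the training problem of [1],

$$p_L^*=\inf_\theta\ \frac12\|f_L(\mathbf X;\theta)-\mathbf y\|_2^2+\frac\beta L\sum_{w\in\theta_w}|w|^L. \tag{1.1}$$

Here $f_L$ is a deep narrow absolute value network with any number of parallel units, and $\theta_w$ is its set of weights. Biases are not penalized.

The closest saturation result outside [1] is due to Nakhleh and Nowak [4]. They show that univariate deep ReLU variation classes lie within a factor 2 of the shallow class. For the absolute value, their comparison constants may grow with depth. The freezing proved here is exact.

Wang and Pilanci [5] proved hardness of regularized two-layer training by finding Max-Cut in the dual constraint, using inputs of growing dimension. Froese and Hertrich [6] proved hardness in dimension two when the number of neurons is prescribed. Our reductions also use the dual constraint, but have scalar inputs and unrestricted width. Our algorithm follows the conditional gradient approach of [7, 8]. The new ingredient is its linear optimization step.

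A composition of absolute values folds a strip of paper through all of its layers. Such foldability is decidable in linear time when every crease is given [9, 10]. In training, the creases must be found. Related palindromic structure appears in breakage–fusion–bridge strings [11] and in rich words [12]. Prach and Lampert [13] showed that norm-constrained absolute value networks cannot express a certain N-shaped function, an obstruction related to the first condition of Definition 3.1.

Section 2 defines the architecture and its features. Section 3 states the results, and the appendices prove them.

### 1.1. Contributions

- We characterize the infinite-depth library (Theorem 3.2).
- The worst-case depth at which the dictionary freezes is $\Theta(N)$, with no dependence on the spacing of the data (Theorem 3.3).
- Beyond that depth, training to inverse-polynomial accuracy takes time $N^{O(\log N)}$, and this is optimal under the Exponential Time Hypothesis (Theorems 3.4 and 3.5).
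- At intermediate depths the same task is NP-hard (Theorem 3.6).

### 1.2. Notation

The samples are $x_1,\dots,x_N\in\mathbb R$ with $N\ge2$, and $f(\mathbf X)=(f(x_1),\dots,f(x_N))$. We write $[n]=\{1,\dots,n\}$. A *run* of $f$ is a nondegenerate interval on which $f$ is affine with slope $\pm1$. A *turning value* is the value of $f$ at a breakpoint. The two *folds with crease $b$* are

$$T_b(x)=b+|x-b|,\qquad T'_b(x)=b-|x-b|.$$

The first fixes $[b,\infty)$ and the second fixes $(-\infty,b]$.

## 2. Neural net architecture

A deep narrow network of depth $L\geq2$ is

$$f_L(x;\theta)=\xi+\sum_i\alpha_i\,\Big|\cdots\big|\,|w^{(i,1)}x+b^{(i,1)}|\,w^{(i,2)}+b^{(i,2)}\big|\cdots w^{(i,L-1)}+b^{(i,L-1)}\Big|.$$

Let $\mathcal F_k$ consist of the functions

$$\pm\big|\cdots\big||x-b_1|-b_2\big|\cdots-b_j\big|+c,\qquad 0\le j\le k. \tag{2.1}$$

Equivalently, these are the compositions of isometries of $\mathbb R$ and at most $k$ folds. Elements of $\mathcal F=\bigcup_k\mathcal F_k$ are *features*. The *dictionary* at depth $L$ is $\{f(\mathbf X):f\in\mathcal F_{L-1}\}$. We allow all real biases and do not rely on a finite enumeration of them.

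The rescaling argument of [1] gives

$$p_L^*=\inf_{\mathbf z,\ \xi,\ f_i\in\mathcal F_{L-1}}\ \frac12\Big\|\sum_iz_if_i(\mathbf X)+\xi\mathbf1-\mathbf y\Big\|_2^2+\beta\|\mathbf z\|_1. \tag{2.2}$$

Indeed, up to a constant, a unit is a feature times the product $z$ of its weight magnitudes. By the AM–GM inequality its penalty is at least $\beta z$, with equality when all magnitudes are $z^{1/L}$. Unused layers can apply $|\cdot|$ to values that are nonnegative on the data. Our algorithm returns networks in the form (2.2).

## 3. Main results

### 3.1. The library at infinite depth

Proofs for this subsection are in Appendix A.

**Definition 3.1 (mirror function).** Let $f$ be continuous on an interval. A subinterval $[s,t]$ with $s<t$ is *clear* if $f$ takes neither of the values $f(s),f(t)$ on $(s,t)$. A clear interval is a *passage* if $f(s)\ne f(t)$ and an *excursion* otherwise. We call $f$ a *mirror function* if

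1. every passage is a run, and
2. every excursion $[s,t]$ is symmetric, meaning that $f(x)=f(s+t-x)$ on it.

**Theorem 3.2 (the limiting library).** *For a continuous function $f$ on a compact interval, the following are equivalent.*

*(i) $f$ is a uniform limit of features.*

*(ii) $f$ is a mirror function.*

*(iii) On every finite set of $N$ points, $f$ agrees with a feature in $\mathcal F_{4N-3}$.*

A bound in terms of $N$ alone is not automatic. Three points with gaps $a>b$, folded at the middle point, have gaps $b$ and $a-b$. Folding can therefore run Euclid's algorithm forever and produce a new configuration at every step. Theorem 3.2 says that every such process has a short substitute.

**Theorem 3.3 (the dictionary freezes).** *On any $N$ points, the dictionary is the same at all depths $L\ge4N-2$. Hence $p_L^*=p_{4N-2}^*$ for all such $L$, all $\mathbf y$ and all $\beta>0$. For every $N\ge4$ there is an instance with $p^*_{N-1}<p^*_{N-2}$.*

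The first statement concerns the dictionary itself, so it applies to any loss function.

### 3.2. Training beyond the freezing depth

From now on the inputs are rational, with $x_i\in[0,1]$, $|y_i|\le1$ and $0<\beta,\epsilon\le1$. Proofs for this subsection are in Appendix B.

**Theorem 3.4 (quasi-polynomial training).** *Let $S=N/(\beta\epsilon)$. A deterministic algorithm finds a network of depth $4N-2$ whose objective is at most $\inf_Lp_L^*+\epsilon$. It runs in time $S^{O(\log S)}$ times a polynomial in the input length.*

When $\beta,\epsilon\ge N^{-O(1)}$, we have $S^{O(\log S)}=N^{O(\log N)}$. At this depth the dictionary bound of [1] is $N^{\Theta(N)}$. The saving comes from the symmetry of excursions. Optimizing over an excursion is a problem of half the length, so only logarithmically many such problems can be nested.

We use the Exponential Time Hypothesis (ETH) in the following equivalent form [14]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

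**Theorem 3.5 (matching lower bound).** *Under ETH, no algorithm estimates $p^*_{4N-2}$ within $N^{-4}$ in time $N^{o(\log N)}$. This holds for equally spaced samples, labels in $\{0,\pm\frac12,\pm1\}$ and $\beta\in[\frac16,\frac12]$. For general samples and $\epsilon$ given in binary, estimating $p^*_{4N-2}$ within $\epsilon$ is NP-hard.*

### 3.3. Training below the freezing depth

When layers are scarce, a feature must reuse one fold in many places. This couples distant parts of the data. The next result is proved in Appendix C.

**Theorem 3.6 (intermediate depths are hard).** *Fix $0<c<1$ and a polynomial-time computable depth $L(N)$ with $N^c\le L(N)\le N-N^c$ for large $N$. Estimating $p^*_{L(N)}$ within $N^{-14}$ is NP-hard, even for $\beta\in[\frac14,\frac12]$.*

In particular, at accuracy $N^{-14}$ and for $\beta$ in this range, depth $4N$ can be trained in quasi-polynomial time. Depth $\lfloor N/2\rfloor$ cannot, unless every problem in NP has a quasi-polynomial algorithm.

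## 4. Conclusion

On $N$ samples the library of mirrors is complete at depth $\Theta(N)$. At that depth the count of layers can be replaced by two geometric conditions, and training to inverse-polynomial accuracy passes from NP-hard to time $N^{O(\log N)}$, which is optimal under ETH. We have not determined the exact freezing depth between $N-1$ and $4N-2$, or where the complexity changes in that window. Wider units and higher-dimensional inputs also remain open.

## Appendix A. Proofs of results in Section 3.1

### A.1. Mirror functions

**Remark A.1.** Let $f$ be a mirror function with $f(s)\ne f(t)$ and $s<t$. Take the first point of $[s,t]$ with value $f(t)$, and the last point before it with value $f(s)$. They bound a passage. So $[s,t]$ contains a run on which $f$ goes from $f(s)$ to $f(t)$. In particular, $f$ is 1-Lipschitz.

**Lemma A.2.** *Every $f\in\mathcal F_k$ is a mirror function and has at most $k$ distinct turning values.*

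*Proof.* Both claims hold for isometries. Otherwise write $f(x)=g(|x-b|)$ with $g\in\mathcal F_{k-1}$ and use induction. The turning values of $f$ are among $g(0)$ and those of $g$.

Let $[s,t]$ be clear for $f$. If $b\notin(s,t)$, then $|x-b|$ maps it isometrically onto a clear interval of $g$, and the conclusion is inherited. If $b\in(s,t)$, then $b$ is the midpoint, since otherwise the nearer endpoint would reflect to an interior point with the same value. So $[s,t]$ is a symmetric excursion. ∎

The next lemma is the main step.

**Lemma A.3.** *Let $f$ be a mirror function on a compact interval and let $R=[r,r']$ be a run. Let $X\subset(-\infty,r']$ consist of at most $n$ points of the domain, where $n\geq1$, and suppose $f(X)\subset f(R)$. Then some composition $T$ of at most $4n-3$ folds $T_b$, all with $b\le r$, satisfies $T(x)\in R$ and $f(T(x))=f(x)$ for every $x\in X$.*

*Proof.* We use induction on $n$. Negating $f$ if needed, assume it increases on $R$. The permitted folds fix $R$, so we may assume that $X$ is nonempty and $x^*=\max X<r$.

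Suppose first that $f$ is constant on $X$, which covers $n=1$. Repeatedly fold at the midpoint of the two leftmost points. After at most $n-1$ folds, all points are at $x^*$. Let $u\in R$ satisfy $f(u)=f(x^*)$. Then $u-r=f(x^*)-f(r)\le r-x^*$, so one more fold, at $(x^*+u)/2\le r$, finishes the case.

Otherwise let $v_-=\min f(X)<v_+=\max f(X)$. Call a passage with endpoint values $\{v_-,v_+\}$ a *crossing*. Crossings are runs of equal length with disjoint interiors, so there are finitely many. We use three facts.

(a) Consecutive crossings have opposite slopes, and their convex hull is an excursion. Indeed, the later one ends when $f$ first returns to the value at which the earlier one began.

(b) For any two crossings of opposite slopes, the fold at the midpoint of their hull maps the earlier onto the later and preserves $f$ there.

(c) The run $R$ contains an increasing crossing $R'$. If an excursion as in (a) ends with $R'$ or an earlier crossing, its midpoint is at most $r$. This holds because the midpoint is less than $r'$, and a center of symmetry cannot be interior to $R$.

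Let $Q$ be the last crossing whose left endpoint is less than $x^*$. It exists by Remark A.1, and it precedes $R'$. Let $Q'$ be the next crossing, let $[s,t]$ be their hull, and let $c=(s+t)/2\le r$. Partition $X$ into

$$X_1=X\cap(-\infty,s],\qquad X_2=X\cap(s,t).$$

Both parts are nonempty. The second contains $x^*$. The value $f(s)\in\{v_-,v_+\}$ is attained on $X$ but not on $(s,t)$, so it is attained on $X_1$.

Apply the induction hypothesis to $X_1$ and $Q$. Its creases are at most $s$, so $X_2$ does not move. All points now lie in the symmetric excursion $[s,t]$, so applying $T_c$ preserves their values. It moves the images of $X_1$ into $Q'$, and moves $X_2$ to a set $X_2'\subset[c,t]$.

If $Q'=R'$, apply the induction hypothesis to $X_2'$ and $R$, and we are done. Otherwise apply it to $X_2'$ and $Q'$, after which all points lie in $Q'$. Let $Q''$ be the crossing just before $R'$. It is decreasing by (a). By (b), we can move $Q'$ onto $R'$ with one fold if $Q'$ is decreasing, and with two folds by way of $Q''$ otherwise. The creases used in this case are at most the midpoint of the hull of $Q''$ and $R'$, which is at most $r$ by (c).

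The total number of folds is at most $(4|X_1|-3)+1+(4|X_2|-3)+2\le4n-3$. ∎

*Proof of Theorem 3.2.* (ii)⇒(iii). If $f$ is constant, merge the points with $N-1$ folds and translate. Otherwise Remark A.1 gives a run $R$ joining the minimum and maximum of $f$. Apply Lemma A.3 to the points left of $R$, and its left-right reflection to the points right of $R$. Each family of folds fixes $R$ and everything on the other side of it. Compose with the isometry that extends $f|_R$. At most $4N-3$ folds are used.

(iii)⇒(i). By (iii), $f$ is 1-Lipschitz. Interpolate it on finer and finer grids.

(i)⇒(ii). Let features $g_j$ converge uniformly to $f$, and let $[s,t]$ be clear for $f$. For small $\delta>0$ put $K=[s+\delta,t-\delta]$. Choose an open interval $U\supset f(K)$ whose closure omits $f(s)$ and $f(t)$. For large $j$, the component of $g_j^{-1}(U)$ containing $K$ lies in $(s,t)$, and its closure is clear for $g_j$.

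By Lemma A.2, either $K$ is a run of $g_j$, or $|g_j(x)-g_j(s+t-x)|\le\delta$ on $K$. Let $j\to\infty$ and then $\delta\to0$ along subsequences. We find that $[s,t]$ is either a run of $f$ or symmetric. A passage cannot be symmetric and an excursion cannot be a run, so (ii) holds. ∎

**Remark A.4.** Suppose $f$ has slopes $\pm1$ and is given by a rational list of breakpoints and values, and the samples are rational. Then the construction in (iii) takes polynomial time. The recursion has $O(N)$ calls, and each crease is the midpoint of two points where $f$ takes one of its values on the samples.

### A.2. Tools for lower bounds

**Lemma A.5.** *Let $c_0<\dots<c_k$ have nondecreasing gaps. A continuous function on $[c_0,\infty)$ with slopes $\pm1$ and breakpoints exactly $c_1,\dots,c_k$ is the restriction of a feature in $\mathcal F_k$.*

*Proof.* For $1\le i<k$, the fold $T_{c_i}$ reflects $[c_{i-1},c_i]$ into $[c_i,c_{i+1}]$. So $T_{c_k}\circ\dots\circ T_{c_1}$ has exactly the stated breakpoints on $[c_0,\infty)$. Compose it with an isometry. ∎

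A *demand* is an interval $[a,b]$ with integer endpoints $a<b$, together with a desired slope $\sigma=\pm1$. For a family of demands with disjoint interiors and a feature $f$, put

$$\Lambda(f)=\sum\sigma\,(f(b)-f(a)),\qquad \Lambda_0=\sum(b-a).$$

The *deficit* of $f$ is

$$\operatorname{def}(f)=\Lambda_0-\Lambda(f)=\sum\int_a^b|f'-\sigma|.$$

**Lemma A.6.** *If a feature has $\operatorname{def}(f)\le\eta<\frac12$, then it has slope $\sigma$ throughout $[a+\eta,b-\eta]$ for every demand.*

*Proof.* We have $\sigma(f(b)-f(a))\ge b-a-\eta$. By Remark A.1, $[a,b]$ contains a run of slope $\sigma$ at least this long. ∎

The next lemma is the usual critical value of the Lasso.

**Lemma A.7.** *Let the samples lie in $[0,1]$ and let $\mathbf1^T\mathbf y=0$. If $\mathbf y^Tf(\mathbf X)\le\beta$ for all $f\in\mathcal F_{L-1}$, then $p_L^*=\frac12\|\mathbf y\|^2$. If $\mathbf y^Tf(\mathbf X)\ge\beta+\Delta$ for some $f\in\mathcal F_{L-1}$ and $\Delta>0$, then $p_L^*\le\frac12\|\mathbf y\|^2-\Delta^2/(2N)$.*

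*Proof.* The objective in (2.2) is at least $\frac12\|\mathbf y\|^2-\sum_i z_i\mathbf y^Tf_i(\mathbf X)+\beta\|\mathbf z\|_1$. Since $\mathcal F_{L-1}$ is closed under negation, the first claim follows. For the second, translate $f$ so that $f(0)=0$. Then $\|f(\mathbf X)\|^2\le N$, and we take $z=\Delta/N$. ∎

We build instances on an interval $[a,a+D]$ and then rescale to $[0,1]$. The map $f\mapsto f(a+D\,\cdot)/D$ is a bijection of $\mathcal F_k$, so rescaling only divides $\mathbf y^Tf(\mathbf X)$ by $D$.

*Proof of Theorem 3.3.* Lemma A.2 and Theorem 3.2 give the statement about dictionaries, and (2.2) gives the equality of optimal values.

For the lower bound, take the samples $i^2$ for $0\le i<N$. Demand slope $(-1)^i$ between samples $i^2$ and $(i+1)^2$. The zigzag $f_0$ with $f_0(i^2)=(-1)^{i+1}i$ has deficit zero and lies in $\mathcal F_{N-2}$ by Lemma A.5.

If $\operatorname{def}(f)\le\frac18$ and $f(0)=0$, then $|f-f_0|\le\frac18$ on the span of the data. By Lemma A.6, $f$ has a breakpoint within $\frac18$ of each of the $N-2$ interior samples. These turning values lie within $\frac14$ of distinct integers, so $f\notin\mathcal F_{N-3}$ by Lemma A.2. Take the coefficients of $\Lambda$ as labels, set $\beta=(\Lambda_0-\frac18)/D$ with $D=(N-1)^2$, and apply Lemma A.7. ∎

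## Appendix B. Proofs of results in Section 3.2

### B.1. The algorithm

Identify a word over $\{\mathsf D,\mathsf U\}=\{-1,+1\}$ with the walk having those slopes on consecutive unit intervals. It is a *mirror word* if the walk is a mirror function. Write $\overleftarrow u$ for the reversal of $u$, and $\tilde u=-\overleftarrow u$. The walk of $u\tilde u$ is symmetric.

Let $\mathcal W_0$ contain only the empty word. For $H\ge1$ define recursively

$$\mathcal W_H=\mathcal W_{H-1}\ \cup\ \{\,u\,\tilde u\,\mathsf U^H\,(-v):\ u\in\mathcal W_{H-1},\ v\in\mathcal W_H\,\}. \tag{B.1}$$

**Lemma B.1.** *The nonempty mirror words are exactly the words $\pm(\overleftarrow u\,\mathsf D^Hv)$ with $H\ge1$ and $u,v\in\mathcal W_H$. Their walks are restrictions of features.*

*Proof.* We first claim that if $\mathsf D^Hw$ is a mirror word whose walk, started at height $H$, stays in $[0,H]$, then $w\in\mathcal W_H$. Use induction on $H+|w|$, the case $H=0$ being trivial. If the walk never returns to $H$, deleting its first step shows that $w\in\mathcal W_{H-1}$. Otherwise the part up to the first return is a symmetric excursion. So the whole word is $\mathsf D^Hu\tilde u\mathsf U^H(-v)$, and the induction hypothesis applies to $\mathsf D^{H-1}u$ and $\mathsf D^Hv$.

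Any nonempty mirror word has a run joining its maximum and minimum, which up to sign is $\mathsf D^H$. Apply the claim to the part after this run, and then to the corresponding part of the reversed word. This gives the stated form.

Conversely, say that a word *collapses* onto a prefix if folds $T'_b$ that fix the prefix map the whole walk into it while preserving heights. We show by induction on (B.1) that $\mathsf D^Hw$ collapses onto $\mathsf D^H$ for $w\in\mathcal W_H$. For $w\in\mathcal W_{H-1}$, prepend one step. In the other case, collapse in three stages:

$$\mathsf D^Hu\tilde u\mathsf U^H(-v)\ \to\ \mathsf D^Hu\tilde u\mathsf U^H\ \to\ \mathsf D^Hu\ \to\ \mathsf D^H.$$

The first and third stages use the induction hypothesis, and the second is one fold.

Thus both sides of $\overleftarrow u\,\mathsf D^Hv$ can be folded onto the middle run. Its walk is the restriction of a feature, and hence a mirror function. ∎

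**Lemma B.2.** *Given $\omega\in\mathbb Q^\ell$ with $\ell\ge2$, a mirror word $w$ of length $\ell$ maximizing $\langle\omega,w\rangle$ can be found with $\ell^{O(\log\ell)}$ additions and comparisons.*

*Proof.* For a vector $\nu$ of length $p$, let $V_H(\nu)$ be the maximum of $\langle\nu,w\rangle$ over words $w\in\mathcal W_H$ of length $p$. It is $0$ if $p=0$, and $-\infty$ if $H=0<p$. Define the folded vector $\nu^{[j]}=(\nu_i-\nu_{2j+1-i})_{i\in[j]}$. By (B.1), $V_H(\nu)$ is the larger of $V_{H-1}(\nu)$ and

$$\max_{0\le2j\le p-H}\Big\{V_{H-1}(\nu^{[j]})+\sum_{i=2j+1}^{2j+H}\nu_i+V_H\big(-(\nu_{2j+H+1},\dots,\nu_p)\big)\Big\}.$$

One call of the procedure computes $V_H(\pm\nu)$ for all $H\le\ell$ and all suffixes $\nu$ of its input. It first calls itself on each nonempty folded vector of each suffix. There are at most $\ell^2$ of these, each at most half as long as the input. It then fills in its own table in order of increasing suffix length and increasing $H$, in polynomial time. The recursion has depth at most $\log_2\ell$, which gives the bound.

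Run the procedure on $\omega$ and on $\overleftarrow\omega$. Then maximize over the sign, position and length of the middle run in Lemma B.1. Storing the maximizing choices yields $w$. ∎

**Lemma B.3.** *Let $\lambda\in\mathbb Q^N$ satisfy $\mathbf1^T\lambda=0$, and let $M\ge2$ be an integer. In time $M^{O(\log M)}$ times a polynomial in the input length, one can find $f\in\mathcal F_{4N-3}$ with*

$$\lambda^Tf(\mathbf X)\ \ge\ \sup_{g\in\mathcal F}\lambda^Tg(\mathbf X)-2\|\lambda\|_1/M.$$

*Proof.* Let $g\in\mathcal F$. By Theorem 3.2, a feature with at most $5M$ folds agrees with $g$ on $\{0,1/M,\dots,1\}$. It is therefore within $1/M$ of $g$ on $[0,1]$. Put $\ell=5M^2$ and round its biases in (2.1) to multiples of $1/\ell$. This changes its values by at most $5M/(2\ell)<1/M$, and puts every breakpoint in $\ell^{-1}\mathbb Z$.

So, up to a constant, $g$ is within $2/M$ of the rescaled walk of a mirror word $w$ of length $\ell$. For such a walk $f$ we have $\lambda^Tf(\mathbf X)=\langle\omega,w\rangle$, where

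$$\omega_j=\sum_i\lambda_i\operatorname{length}\big([0,x_i]\cap[(j-1)/\ell,\,j/\ell]\big).$$

Maximize using Lemma B.2, and reduce the number of folds using Remark A.4. ∎

*Proof of Theorem 3.4.* We use the conditional gradient method with an inexact linear step [8]. Let $P$ be the projection orthogonal to $\mathbf1$, and let $\rho=N/\beta$. The zero network has objective at most $N/2$, so we may restrict to $\|\mathbf z\|_1\le\rho$. Hence $\inf_Lp_L^*$ is the infimum of

$$G(u,\tau)=\tfrac12\|u-P\mathbf y\|^2+\beta\tau$$

over the convex hull of $(0,0)$ and the points $(\rho Pf(\mathbf X),\rho)$ with $f\in\mathcal F$. On this set, $\|u\|\le\rho\sqrt N$.

At an iterate $(u,\tau)$, the residual $\lambda=P\mathbf y-u$ has sum zero and $\|\lambda\|_1\le N(1+\rho)$. Apply Lemma B.3 with $M=\lceil6\rho N(1+\rho)/\epsilon\rceil$ and compare the result with $(0,0)$. This gives a point that minimizes the linearization of $G$ within $\epsilon/3$.

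Move toward that point with step $\gamma=\epsilon/(6\rho^2N)$. By convexity, the optimality gap $h$ is replaced by at most

$$(1-\gamma)h+\gamma\epsilon/3+2\gamma^2\rho^2N=(1-\gamma)h+2\gamma\epsilon/3.$$

Starting from $(0,0)$, the gap is at most $\epsilon$ after $\lceil\gamma^{-1}\ln(2N/\epsilon)\rceil$ steps. Both $M$ and the number of steps are $S^{O(1)}$. All bit lengths are polynomial in $S$ and the input length. ∎

### B.2. The lower bound

*Proof of Theorem 3.5.* We reduce from the problem of finding a $t$-clique in a graph $([n],E)$. The positions of $t+1$ nested mirrors will encode the vertices.

**Step 1: difference constraints.** Put $\psi(v)=4nv^2+2v$ and $W=\psi(n)$. This is a Sidon-type encoding in the style of [16]. The difference $\psi(v)-\psi(u)$ determines $v-u$ through its residue modulo $4n$, and then determines $v^2-u^2$. So a nonzero difference determines the ordered pair $(u,v)$.

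For $0\le i<j\le t$ define

$$A_{0j}=\psi([n]),\qquad A_{ij}=\{\psi(v)-\psi(u):\{u,v\}\in E\}\quad(i\ge1).$$

A clique $v_1,\dots,v_t$ gives integers $s_0=0$ and $s_j=\psi(v_j)$ in $[0,W]$ with every $s_j-s_i\in A_{ij}$.

Conversely, suppose real numbers $s_j$ satisfy $\operatorname{dist}(s_j-s_i,A_{ij})\le\frac12$ for all $i<j$. Choose $v_j$ with $|s_j-s_0-\psi(v_j)|\le\frac12$. For $1\le i<j$, the number $\psi(v_j)-\psi(v_i)$ is within $\frac32$ of an element of $A_{ij}$. Both are even, so they are equal, and the $v_j$ form a clique.

**Step 2: the demands.** Call $(i,j,d)$ *forbidden* if $i<j$, $d\in\mathbb Z\setminus A_{ij}$ and $|d|\le W+1$. Number these triples $e=1,\dots,F$, where $F=O(t^2W)$. Put

$$u_e=10We,\qquad Z=10W(F+1),\qquad a_j=8^{j+1}Z.$$

We make the following demands, whose interiors are disjoint.

1. Slope $-1$ on $[-2a_t,0]$ and slope $+1$ on $[0,1]$.
2. For each $0\le j\le t$, slope $-1$ on $[a_j-1,a_j]$ and slope $+1$ on $[a_j+W,4a_j]$.
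3. For the $e$-th forbidden triple $(i,j,d)$, slope $+1$ on $a_i-u_e+[-1,0]$ and slope $-1$ on $a_j-u_e+d+[-1,0]$.

The type 3 intervals attached to index $j$ lie in $[a_j-Z,a_j-1]$.

**Step 3: a feature $f$ with deficit at most $\frac18$ gives a clique.** By Lemma A.6, $f$ meets each demand after $\frac18$ is trimmed from both ends.

Fix $j$, and put $l=-\frac18$, $r=a_j+W+\frac18$ and $H=\frac32a_j$, so that $H>r-l$. Then $f$ has slope $-1$ on $[l-H,l]$ and slope $+1$ on $[r,r+H]$. Both runs reach the level $\min\{f(l),f(r)\}+H$, while $f$ stays below this level on $[l,r]$. So there is an excursion $[p,q]\supset[l,r]$ with one endpoint in each run. With $\gamma_j=p+q$, Lemma A.2 gives

$$f(x)=f(\gamma_j-x)\quad\text{on }[p,q]. \tag{B.2}$$

By (B.2), $f$ increases on $[\gamma_j+\frac18,q]$. It decreases just left of $a_j-\frac18$, so $\gamma_j\ge a_j-\frac14$. Likewise, $f$ decreases on $[p,\gamma_j-r]$ and increases just right of $\frac18$, so $\gamma_j\le a_j+W+\frac14$. Thus $s_j=\gamma_j-a_j$ lies in $[-\frac14,W+\frac14]$.

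Now reflect the two demands of a forbidden triple, using (B.2) for $i$ and for $j$. We find that $f$ has slope $-1$ on $u_e+s_i+[\frac18,\frac78]$ and slope $+1$ on $u_e+s_j-d+[\frac18,\frac78]$. Hence $|s_j-s_i-d|\ge\frac34$.

An integer nearest to $s_j-s_i$ has magnitude at most $W+1$ and cannot be forbidden, so it lies in $A_{ij}$. Step 1 gives a clique.

**Step 4: a clique gives a feature with deficit zero.** Take the integers $s_j$ from Step 1, and put $\gamma_j=a_j+s_j$.

Let $\phi(x)=|x|$ for $x\le W+1$. Continue $\phi$ within the range $[W,W+1]$ by unit runs of alternating slope, separated by possibly empty flat pieces. For each forbidden triple, include a decreasing run on $u_e+s_i+[0,1]$ and an increasing run on $u_e+s_j-d+[0,1]$. These are distinct integer cells, since $d\ne s_j-s_i$, and they lie within $3W$ of $u_e$. So there is room before each pair for one extra run to correct the alternation.

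The function $\phi$ is a mirror function. A clear interval cannot contain $[W,W+1]$ in its interior, since its right endpoint value would recur there. So it lies in $(-\infty,W+1]$, where $\phi=|x|$, or in $[W,\infty)$. In the latter case it is part of one run, or it joins equal heights on two consecutive runs and is symmetric.

Define

$$f=\phi\circ T'_{\gamma_0/2}\circ\dots\circ T'_{\gamma_t/2}.$$

Since $\gamma_0/2\ge4Z$ and $\gamma_{j+1}/2\ge4a_j$, we have $f=\phi$ on $(-\infty,4Z]$, and $f(x)=\phi(\gamma_j-x)$ on $[a_j-Z,4a_j]$. Therefore $f$ meets every demand.

By Theorem 3.2, $\phi$ can be replaced by a feature at the finitely many points that matter. Applying Theorem 3.2 again, $f$ agrees on any $N$ samples with an element of $\mathcal F_{4N-3}$.

**Step 5: the training instance.** Take all integers in $[-2a_t,4a_t]$ as samples. Then $D=6a_t$ and $N=D+1=O(8^tt^2n^6)$. Take the coefficients of $\Lambda/2$ as labels, rescale, and set

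$$\beta=(\Lambda_0-\tfrac18)/(2D)\in[\tfrac16,\tfrac12].$$

By Lemma A.7, $p^*_{4N-2}=\frac12\|\mathbf y\|^2$ if there is no clique. If there is one, it is smaller by at least $1/(512N^3)$. Accuracy $N^{-4}$ distinguishes these cases for large $N$.

To apply ETH, we use the standard grouping reduction. Split $m$ clauses into $t=\lceil\sqrt m\rceil$ groups of at most $t$ clauses. Create a vertex for each satisfying assignment of each group's variables, and join consistent assignments from different groups. Then $n\le t8^t$, and a $t$-clique exists exactly when the formula is satisfiable. Here $N=2^{O(\sqrt m)}$, so time $N^{o(\log N)}$ would be $2^{o(m)}$.

Finally, keep only the endpoints of the demands as samples. For arbitrary $t\le n$, there are $O(t^2n^3)$ samples with $O(t+\log n)$ bits each. The gap from Lemma A.7 is $1/(512D^2N)$, which also has polynomial bit length. This is a polynomial-time reduction from Clique and proves the last claim. ∎

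## Appendix C. Proofs of results in Section 3.3

*Proof of Theorem 3.6.* Let $([n],E)$ be a graph with $n\ge2$ and maximum cut $\mu$. Deciding whether $\mu\ge\kappa$, for a given integer $1\le\kappa\le|E|$, is NP-hard [15]. Choose a large $N$, polynomial in $n$, with $N^c\ge3n^2$. Put

$$L=L(N),\qquad q=L-n\ge n,\qquad B=10n^2,\qquad \eta=\frac1{4n^2},\qquad A=4n^4.$$

**Step 1: a template that uses every fold.** Let $b_i=4nBi^2$. Let $g$ be the zigzag on $[0,\infty)$ with slopes $\pm1$, breakpoints $b_1,\dots,b_q$, and values $g(b_i)=(-1)^{i+1}4nBi$.

Let $h:[0,D]\to\mathbb R$ be the zigzag with slopes $\pm1$ whose $n$ runs join the successive values $e_0,\dots,e_n$. Here $e_n=b_{q+1}$, and for $j<n$,

$$e_j=\begin{cases}b_1-(j+1)B&\text{if }n-j\text{ is odd},\\ b_n+(j+1)B&\text{if }n-j\text{ is even}.\end{cases}$$

Then $D=O(n^6+n^3q^2)=O(N^4)$. Write $\sigma_j$ for the slope of the $j$-th run of $h$.

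The breakpoints of $f_0=g\circ h$ are multiples of $B$. They are of three kinds:

- for $i,j\in[n]$, the point $P_{ij}$ on the $j$-th run where $h=b_i$;
- for $n<i\le q$, the point $P_{in}$ on the last run where $h=b_i$;
- the $n-1$ breakpoints of $h$.

The values $g(b_i)$ are distinct multiples of $4nB$, and $g(e_j)\equiv\pm(j+1)B\pmod{4nB}$ for $j<n$. So $f_0$ has exactly $q+n-1=L-1$ turning values, and they are at least $B$ apart.

Call the points $P_{ii}$ and the breakpoints of the second kind *pinned*. Call the other $n^2-1$ breakpoints *free*. As demands, take the maximal runs of $f_0$ with their slopes, shortened by 1 at each end that is a free breakpoint.

For an edge $\{i,j\}$ with $i<j$, let $\tau=1$ if $P_{ij}$ is a local minimum of $f_0$, and $\tau=-1$ otherwise. Define

$$r_{ij}(f)=1-\frac\tau2\big(f(P_{ij}-1)-2f(P_{ij})+f(P_{ij}+1)\big),\qquad \Phi(f)=\sum_{E}r_{ij}(f)-A\operatorname{def}(f).$$

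Every feature has $r_{ij}\le2$. If $f(x)=\tau|x-P_{ij}-d|+\text{const}$ on $[P_{ij}-1,P_{ij}+1]$, then $r_{ij}(f)=\min\{|d|,1\}$. We claim that

$$\Phi(f)=\mu\ \text{ for some }f\in\mathcal F_{L-1},\qquad \Phi(f)\le\mu+\tfrac12\ \text{ for all }f\in\mathcal F_{L-1}. \tag{C.1}$$

**Step 2: from a cut to a feature.** Let $\chi\in\{0,1\}^n$ be a maximum cut, and set $\chi_i=\chi_n$ for $i>n$. Move the $i$-th breakpoint of $g$ to $b_i+\chi_i$. Raise the line carrying the $j$-th run of $h$ by $\chi_j$, which moves each breakpoint of $h$ by at most $\frac12$.

Both zigzags still have increasing run lengths. By Lemma A.5, their composition is the restriction of a feature in $\mathcal F_{L-1}$. The breakpoint $P_{ij}$ moves by $\sigma_j(\chi_i-\chi_j)$. Thus pinned breakpoints stay fixed and free ones move by at most 1. The deficit is zero and $r_{ij}=|\chi_i-\chi_j|$, so $\Phi=\mu$.

**Step 3: from a feature to a cut.** Let $f\in\mathcal F_{L-1}$. If $\operatorname{def}(f)>\eta$, then $\Phi(f)<2|E|-n^2\le0$. So assume $\operatorname{def}(f)\le\eta$, and normalize $f(0)=f_0(0)$.

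Surround each free breakpoint of $f_0$ by a closed window of radius $1+\eta$, and each pinned one by a closed window of radius $\eta$. By Lemma A.6, every breakpoint of $f$ in $(\eta,D-\eta)$ lies in a window, and every window contains at least one.

Integrating $|f'-f_0'|$ gives $|f-f_0|\le4(n^2-1)+\eta$ on $[0,D]$. So a turning value of $f$ in the window around $P$ is within $4n^2<B/2$ of $f_0(P)$. Each of the $L-1$ turning values of $f_0$ therefore accounts for a different turning value of $f$.

By Lemma A.2, $f$ has no other turning values. Hence all breakpoints in windows with the same template value have the same height. Adjacent breakpoints have different heights, so each window contains exactly one breakpoint.

For $i,j\in[n]$, write the breakpoint near $P_{ij}$ as $P_{ij}+\sigma_jd_{ij}$. Its height $v_i$ does not depend on $j$. Since the slopes are $\pm1$,

$$|v_{i+1}-v_i|=b_{i+1}-b_i+d_{i+1,j}-d_{ij}\qquad(1\le i<n).$$

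Thus $s_i=d_{ij}-d_{1j}$ does not depend on $j$, and $d_{ij}=s_i-s_j+d_{jj}$. We have $|d_{jj}|\le\eta$ and $|d_{ij}|\le1+\eta$. It follows that the $s_i$ lie in an interval of length $1+2\eta$, and that $r_{ij}(f)\le|s_i-s_j|+\eta$.

Each threshold in this interval defines a cut with at most $\mu$ edges. Integrating over thresholds gives $\sum_E|s_i-s_j|\le(1+2\eta)\mu$. Therefore $\Phi(f)\le\mu+3\eta|E|<\mu+\frac12$, which proves (C.1).

**Step 4: the training instance.** The functional $\Phi$ evaluates $f$ at no more than $q+3n^2\le N$ points. Use these as samples, and add points with label zero to reach exactly $N$. Write

$$\Phi(f)=2A\,\mathbf y^Tf(\mathbf X)-A\Lambda_0+|E|.$$

Then $|y_i|\le1$ and $\mathbf1^T\mathbf y=0$. Rescale to $[0,1]$ and set

$$\beta=\frac{A\Lambda_0-|E|+\kappa-\frac12}{2AD}.$$

Since $\Lambda_0=D-2(n^2-1)$ and $D\ge B$, we have $\beta\in[\frac14,\frac12]$.

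By (C.1) and Lemma A.7, $p_L^*=\frac12\|\mathbf y\|^2$ when $\mu<\kappa$. When $\mu\ge\kappa$, Lemma A.7 applies with $\Delta=1/(4AD)=\Omega(N^{-6})$, so $p_L^*$ is smaller by $\Omega(N^{-13})$. An estimate within $N^{-14}$ decides whether $\mu\ge\kappa$. ∎
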